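\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{definition}[claim]{Definition}
\newtheorem{theorem}{Theorem}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\eps{\varepsilon}
\def\Psucc{{\rm P}_{\rm succ}}
\def\Loc{{\sf Loc}}
\def\negl{{\sf negl}}
\def\sT{{\sf T}}
\def\bone{{\mathbf 1}}
\def\cF{{\cal F}}
\def\cK{{\cal K}}
\def\cJ{{\cal J}}
\def\hG{\widehat{G}}
\def\hx{\widehat{x}}
\def\<{\langle}
\def\>{\rangle}

\title{Finding One Community in a Semirandom Sparse Graph:\\ A Staircase of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse random graph on $N$ vertices contains a hidden set of $\kappa N$ vertices with
additional edges among them. For small $\kappa$ and large degrees, local algorithms are known
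to find this set exactly when $\lambda=(\deg_{\rm in}-\deg_{\rm out})^2/\deg_{\rm out}$
exceeds $1/e$. We ask what becomes of this threshold when an adversary may add edges inside the
set and delete edges elsewhere, and whether it remains independent of the size of the set.

It does not. For $\kappa=\deg_{\rm out}^{-\alpha}$ with $\alpha>1$, the threshold is a
staircase. It takes the values $3$, $9/4$, $2$, $16/9$, $5/3,\dots$, jumps whenever $2\alpha$
crosses an integer, and tends to $1$. We prove that: $(i)$ Above the staircase, one local
algorithm, given an arbitrarily small fraction of the labels, recovers almost all of the set
against every adversary. A semidefinite program does the same with no labels. $(ii)$ Below the
staircase, there is an adversary against which every local algorithm with a small fraction of
labels is asymptotically no better than guessing. Exhaustive search succeeds for every
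$\lambda>0$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The simplest model of a community in a network is a set $S$ of $\kappa N$ vertices, hidden in
a sparse random graph, whose average degree is raised from $\deg_{\rm out}$ to $\deg_{\rm in}$
by extra random edges among its members. Montanari \cite{Mon15} proved that, for small
$\kappa$ and large degrees, local algorithms identify $S$ precisely when
\begin{align}
\lambda\equiv\frac{(\deg_{\rm in}-\deg_{\rm out})^2}{\deg_{\rm out}}
\end{align}
exceeds $1/e$. This constant had appeared for hidden cliques \cite{DM15}. It was later found
for sublinear communities \cite{HWX18} and for low-degree polynomials \cite{SW25}. It lies
below the threshold $\lambda=1$ of linear methods, and it is the same whatever the size of the
community.

The algorithm that reaches $1/e$ is belief propagation, which is tuned to the exact law of the
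graph. A standard test of such an algorithm is the \emph{monotone adversary}
\cite{BS95,FK00,FK01}, who may add edges inside $S$ and delete any other edges. These changes
appear to make the community more visible, and they cannot hurt exhaustive search. How much do
they cost a local algorithm? And is the resulting threshold still insensitive to $\kappa$?

\subsection{Rigorous contributions}

We consider communities so small that a typical vertex has no neighbor in them. As in
\cite{Mon15}, we first let $N\to\infty$, and then $\kappa\to0$ and
$\deg_{\rm out}\to\infty$. We keep track of the relative speed of the last two limits by
setting $\kappa=\deg_{\rm out}^{-\alpha}$, where $\alpha>1$ and $2\alpha$ is not an integer.
Let $J=\lfloor2\alpha\rfloor$ and $k=\lfloor\alpha\rfloor$, and define
\begin{align}
\lambda_J\equiv\begin{cases}
(k+2)/k & \mbox{if $J=2k$,}\\
(k+2)^2/(k+1)^2 & \mbox{if $J=2k+1$.}
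\end{cases}\label{eq:Stair}
\end{align}
The first values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
$\alpha$ & $(1,\frac32)$ & $(\frac32,2)$ & $(2,\frac52)$ & $(\frac52,3)$ & $(3,\frac72)$ & $\to\infty$\\
\hline
$\lambda_J$ & $3$ & $9/4$ & $2$ & $16/9$ & $5/3$ & $\to1$
\end{tabular}
\end{center}
An adversary can make almost all small neighborhoods look alike. As is usual for locally
homogeneous graphs \cite{KMS14,CLM16}, we therefore show local algorithms the labels of a tiny
random set of vertices, called seeds. Our main result (Theorem \ref{thm:Local}) is that
$\lambda_J$ is their exact threshold.
\begin{itemize}
\item For $\lambda>\lambda_J$ and any positive density of seeds, one local algorithm
misclassifies $o(|S|)$ vertices against every adversary.
\item For $\lambda<\lambda_J$ and a small density of seeds, one adversary reduces every local
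algorithm to guessing.
\end{itemize}
Theorem \ref{thm:SDP} gives a semidefinite program that also reaches $\lambda_J$, and needs no
seeds. None of these statements relies on a complexity assumption.

\subsection{Non-rigorous contributions}

The steps have a simple heuristic explanation. Write $b=\deg_{\rm out}$ and
$d=\deg_{\rm in}-\deg_{\rm out}$. Start from a member and count the non-backtracking walks of
length $j$ that end in $S$. About $d^j$ of them stay inside $S$, and the adversary cannot
remove those. If $S$ is to create no outlying eigenvalue, the total must be
$\kappa b^j+O(jb^{j/2})$. For $j<2\alpha$ the term $\kappa b^j$ is much smaller than
$b^{j/2}$, so this requirement limits $d/\sqrt b$. For $j>2\alpha$ the term $\kappa b^j$
dominates, and the adversary can offset the internal walks by removing external ones. Thus
exactly $J$ lengths carry a signal that cannot be erased.

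This suggests that no polynomial-time algorithm is robust below $\lambda_J$. We leave that as
a conjecture, since our lower bound covers local algorithms only.

\subsection{Paper outline}

Section \ref{sec:Model} defines the model. Section \ref{sec:Walks} obtains the numbers
$\lambda_J$ from two finite-dimensional calculations, one for each side of the transition.
Section \ref{sec:Results} states the theorems, and Section \ref{sec:Related} compares them
with earlier work. The theorems are proved in the appendices.

\subsubsection*{Notations}

`With high probability' and $o_N(\cdot)$ refer to $N\to\infty$. The symbols $o(\cdot)$,
$O(\cdot)$, $\asymp$ refer to $b\to\infty$, and $b$ is always assumed large. Positive
constants $C,c$ depend only on $\alpha,\lambda$. A quantity is \emph{negligible}, written
$\negl$, if it is $O(b^{-p})$ for every $p$. A set of vertices is negligible if, with high
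probability, its size is at most $\negl\cdot N$. Whenever a set defined by large deviations of
degrees is declared negligible, this follows from the Chernoff bound and the law of large
numbers. We write $G[R]$ for the subgraph induced by $R$.

\section{Model definition}
\label{sec:Model}

Each vertex $i\in[N]$ belongs to $S$ independently with probability $\kappa$. We call the
vertices of $S$ members, and set $x_i=\ind(i\in S)$. Given $S$, the graph $G$ has independent
edges, with probability $a/N$ for pairs inside $S$ and $b/N$ for all other pairs. We use the
parametrization
\begin{align}
\kappa=b^{-\alpha}\,,\qquad d\equiv\kappa(a-b)=\theta\sqrt b\,,\qquad
\theta\equiv\sqrt\lambda\,,\qquad\theta_J\equiv\sqrt{\lambda_J}\,,
\end{align}
with $\lambda>0$ and $\alpha>1$ fixed, and $2\alpha$ not an integer. (The definition of
$\lambda$ in \cite{Mon15} differs by a factor $1-\kappa\to1$.) The mean degree of $G[S]$ is
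$\kappa a=d+o(1)$. We let $d_-=d-d^{2/3}$.

\begin{definition}
A \emph{monotone modification} of $G$ is a simple graph $G'$ obtained by adding edges with
both endpoints in $S$ and deleting edges with at most one endpoint in $S$. An \emph{adversary}
is a randomized map from $(G,S)$ to a monotone modification of $G$.
\end{definition}

The algorithm observes $G'$ and knows $a,b,\kappa$. A test $T$ assigns a value
$T_i\in\{0,1\}$ to each vertex. With $i$ uniformly random in $[N]$, its success probability is
\begin{align}
\Psucc^{(N)}(T)=\prob(T_i=1|i\in S)+\prob(T_i=0|i\notin S)-1\,.
\end{align}
Guessing gives $0$. If $\prob(T_i\ne x_i)=o(\kappa)$, then $\Psucc^{(N)}(T)=1-o(1)$.

\section{Phase transitions via walk counts}
\label{sec:Walks}

\subsection{A polynomial certificate}

Define the Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $tU_j=U_{j+1}+U_{j-1}$. If $A$ is
the adjacency matrix of a graph with degrees close to $b$, then $b^{j/2}U_j(A/\sqrt b)$
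approximately counts non-backtracking walks of length $j$. The next lemma says that, for a
measure on $[-2,2]$, the integrals of $U_0,\dots,U_J$ cannot grow by more than a factor
$\theta_J$ at every step.

\begin{lemma}\label{lem:Poly}
There are $c_1,\dots,c_J>0$ such that the polynomial
$\Pi\equiv\sum_{j=1}^Jc_j(U_j-\theta_JU_{j-1})$ is non-positive on $[-2,2]$.
\end{lemma}
\begin{proof}
Let $P_j=U_j-\theta_JU_{j-1}$. The product rule $U_iU_j=\sum_{l=0}^iU_{j-i+2l}$, valid for
$i\le j$, gives
\begin{align}
U_iP_j=\sum_{l=0}^iP_{j-i+2l}\qquad\mbox{for $i<j$.}\label{eq:Product}
\end{align}
If $J=2k+1$, take $q=\sum_{i=0}^k(i+1)U_i$ and $\Pi=(t-2)q^2$. The recursion telescopes to
\[
(t-2)q=(k+1)U_{k+1}-(k+2)U_k=(k+1)P_{k+1}\,.
\]
If $J=2k$, take $q=kU_{k-1}+(k-2)U_{k-3}+\cdots$, ending with $2U_1$ or $U_0$, and
$\Pi=(t^2-4)q^2$. Then
\[
(t^2-4)q=kU_{k+1}-(k+2)U_{k-1}=k(P_{k+1}+\theta_JP_k)\,.
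\]
In either case multiply by $q$ and use (\ref{eq:Product}). Exactly $P_1,\dots,P_J$ appear,
each with a positive coefficient.
\end{proof}

\subsection{Layered graphs and large-degree asymptotics}
\label{sec:Layers}

The adversary will aim for a $D$-regular graph with classes $V_0,\dots,V_{k+1}$, in which
each vertex of $V_i$ has $Q_{ij}$ neighbors in $V_j$. The class $V_0$ is the community. Each
member is the root of a private tree with levels $V_1,\dots,V_k$, and the leaves are attached
evenly to the bulk $V_{k+1}$. The entries of $Q$ are
\begin{align*}
&Q_{00}=n_0\,,\quad Q_{01}=D-n_0\,;\qquad Q_{j,j-1}=1\,,\quad Q_{j,j+1}=D-1\quad(1\le j<k)\,;\\
&Q_{k,k-1}=1\,,\quad Q_{kk}=n_k\,,\quad Q_{k,k+1}=r\equiv D-1-n_k\,;\qquad
Q_{k+1,k}=m\,,\quad Q_{k+1,k+1}=D-m\,,
\end{align*}
and zero otherwise. In this subsection we only assume $\kappa\asymp b^{-\alpha}$. Let
$\eta=b^{-\min(\alpha-k,\,k+1-\alpha)/4}$ and
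\[
D=\lfloor(1-10\eta)b\rfloor,\quad n_0=\lceil d+d^{2/3}\rceil,\quad
\kappa_k=\kappa(D-n_0)(D-1)^{k-1},\quad m=\lceil(1+\eta)\kappa_kD\rceil.
\]
Then $\kappa_k\asymp b^{k-\alpha}=o(\eta)$, $m\asymp b^{k+1-\alpha}$, and $\eta^2m\ge b^c$.
If $J$ is odd, then $m=o(\sqrt b)$, and we set $n_k=0$ and $\sigma=0$. If $J$ is even, then
$m/\sqrt b\to\infty$, and we set $n_k=m-\lfloor\sigma\sqrt b\rfloor$ for a constant
$\sigma>0$. In both cases $(n_k-m)/\sqrt b\to-\sigma$.

\begin{lemma}\label{lem:Jacobi}
Let $\lambda<\lambda_J$. Then, for a suitable $\sigma$ when $J$ is even, every eigenvalue of
$Q$ other than $D$ lies in $(-2\sqrt{D-1},2\sqrt{D-1})$.
\end{lemma}
\begin{proof}
The eigenvalues are real, because $Q$ is tridiagonal with positive entries next to the
diagonal. Modulo constant vectors, $Q$ acts on $(g_0,\dots,g_k,0)$ by
$g_j\mapsto\sum_{l\le k}Q_{jl}g_l-mg_k$. Conjugate this map by ${\rm diag}(b^{j/2})$ and
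divide by $\sqrt b$. The result converges to the tridiagonal matrix $\cJ$ of size $k+1$ with
diagonal $(\theta,0,\dots,0,-\sigma)$ and ones next to the diagonal. It suffices to show
$2I\pm\cJ\succ0$.

Let $y_j^\pm=j+1\pm\theta j$. The leading principal minors of $2I\pm\cJ$ are
$y_1^\pm,\dots,y_k^\pm$ and $y_{k+1}^\pm\mp\sigma y_k^\pm$. The first $k$ are positive because
$\theta<\theta_J<(k+1)/k$. For odd $J$ the last is positive because $\theta<(k+2)/(k+1)$. For
even $J$ we need $-y_{k+1}^-/y_k^-<\sigma<y_{k+1}^+/y_k^+$. Such a $\sigma>0$ exists since
\[
y_{k+1}^-y_k^++y_k^-y_{k+1}^+=2(k+1)(k+2-k\theta^2)>0\,.\qedhere
\]
\end{proof}

\subsection{Algorithmic interpretation}

Lemma \ref{lem:Poly} will certify that the background contains nothing resembling a
community. Such a certificate remains valid when background edges are deleted, which makes it
robust. Lemma \ref{lem:Jacobi} will show that the uninformative fixed point of belief
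propagation is marginally stable on the layered graph, and stable once a few edges are deleted
at random. The two calculations meet at $\lambda_J$. The jumps at integer $\alpha$ occur when
one more layer fits in the graph. Those at half-integer $\alpha$ occur when the last layer has
too few internal edges to give up $\sigma\sqrt b$ of them per vertex.

\section{Rigorous results}
\label{sec:Results}

\subsection{Exhaustive search and its relaxation}

Exhaustive search is robust for every $\lambda>0$. Indeed, a set that spans at least as many
edges as $S$ in $G'$ also does so in $G$. The union bound in \cite[Appendix A]{Mon15} shows
that, with high probability, any such set of size $|S|$ misses a fraction at most
$e\kappa^{-1/2}\exp\{-\lambda b/(16\kappa a)\}+o_N(1)$ of $S$. The first term is negligible,
because $\kappa a\asymp\sqrt b$.

To obtain a polynomial-time algorithm, we look for a small set of minimum degree $d_-$, and
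relax the outer product of its indicator to a matrix $X$:
\begin{equation}\label{eq:SDP}
\begin{aligned}
\mbox{maximize}\quad&{\rm Tr}(X)\\
\mbox{subject to}\quad&X\succeq0\,,\qquad0\le X_{uv}\le1\,,\qquad\sum_{u,v}X_{uv}\le(2\kappa N)^2\,,\\
&\sum_{l:\,(u,l)\in E(G')}\min(X_{lv},X_{uv})\ge d_-X_{uv}\qquad\mbox{for all $u,v$.}
\end{aligned}
\end{equation}
With one auxiliary variable for each minimum, this is a semidefinite program of polynomial
size. Given a maximizer, let $\widehat S=\{u:X_{uu}>1/2\}$.

\begin{theorem}\label{thm:SDP}
Let $\lambda>\lambda_J$. With high probability, for every monotone modification $G'$,
\begin{align}
|\widehat S\,\triangle\,S|\le C\,b^{J/2-\alpha}\,\kappa N\,.
\end{align}
\end{theorem}
Since $J<2\alpha$, the right-hand side is a vanishing fraction of $|S|$. The proof is in
Appendix \ref{app:SDP}.

\subsection{Local algorithms}

\begin{definition}
After the adversary has acted, each vertex $i$ is made a \emph{seed} independently with
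probability $\eps$, in which case $x_i$ is revealed. A test belongs to $\Loc(\eps)$ if $T_i$
is a function of the ball of radius $t$ around $i$ in $G'$, viewed up to isomorphism and
marked with the revealed labels. Neither $t$ nor the function may depend on $N$.
\end{definition}

\begin{theorem}\label{thm:Local}
Let $\kappa=b^{-\alpha}$ with $\alpha>1$ and $2\alpha$ not an integer, and let $\lambda_J$ be
given by (\ref{eq:Stair}).
\begin{itemize}
\item[$(a).$] If $\lambda<\lambda_J$, there are a constant $C$ and, for each large $b$, an
adversary such that
\begin{align}
\lim_{b\to\infty}\;\sup_{\eps\le b^{-C}}\;\sup_{T\in\Loc(\eps)}\;
\limsup_{N\to\infty}\;\Psucc^{(N)}(T)=0\,.
\end{align}
\item[$(b).$] If $\lambda>\lambda_J$, then for each large $b$ and every $\eps>0$ there is a
test $T\in\Loc(\eps)$ such that
\begin{align}
\limsup_{N\to\infty}\;\sup_{\rm adversaries}\;\prob(T_i\ne x_i)\le C\,b^{J/2-\alpha}\,\kappa\,.
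\label{eq:LocalError}
\end{align}
\end{itemize}
\end{theorem}

The staircase is due to the adversary, and not to our way of taking limits. Without an
adversary, local algorithms succeed along $\kappa=b^{-\alpha}$ for every
$\lambda>1/e$.\footnote{This follows from \cite[Theorem 1$(b)$]{Mon15}, because decreasing
$\kappa$ with $b,d$ fixed can only help. Let $\nu_0,\nu_1$ be the laws of the depth-$t$ tree
of a non-member and of a member, and $\bar\nu=(1-\kappa)\nu_0+\kappa\nu_1$. The subtrees of
the root form a Poisson process with intensity $b\bar\nu$ or $b\bar\nu+d\nu_1$. By induction
on $t$, a larger $\kappa$ can be simulated by replacing subtrees at random with independent
samples of a member's tree.}

The main step in constructing the adversary is to find the layered graph of Section
\ref{sec:Layers} inside $G$.

\begin{lemma}\label{lem:Carve}
Let $\kappa\asymp b^{-\alpha}$. With high probability one can construct, without looking at
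the edges of $G[S]$, disjoint sets $V_0\subseteq S$ and
$V_1,\dots,V_{k+1}\subseteq[N]\setminus S$, and a subgraph $F\subseteq G$ on their union with
no edge inside $S$, with the following properties. The set $S\setminus V_0$ is negligible, and
$|V_{k+1}|=(1-o(1))N$. For every $(i,j)\ne(0,0)$, all but $o_N(N)$ vertices of $V_i$ have
exactly $Q_{ij}$ $F$-neighbors in $V_j$.
\end{lemma}

The lemma and the theorem are proved in Appendix \ref{app:Local}.

\section{Discussion and related work}
\label{sec:Related}

Moitra, Perry and Wein \cite{MPW16} proved that a monotone adversary can move the threshold of
the two-community block model. They left the semirandom threshold and the optimal adversary
undetermined. For one dense subgraph in a dense graph, Brennan and Bresler \cite{BB20} gave
conditional lower bounds for semirandom recovery, and Huleihel \cite{Hul26} gave robust
algorithms for general planted subgraphs. These works do not concern bounded degrees.

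\begin{description}
\item[Local algorithms.] If members and non-members have the same mean degree, seeded local
algorithms are governed by the Kesten--Stigum threshold, which is $\lambda=1$ here
\cite{CLM16}. Theorem \ref{thm:Local} shows that, for every finite $\alpha$ considered, the
best adversary does strictly more than equalize degrees. The stability argument in part $(a)$
is in the spirit of robust reconstruction \cite{JM04}. Part $(b)$ uses the observation of
\cite{Mon08} that revealing a few labels makes posterior covariances square summable. We
deduce that the local posterior obeys the same spectral inequality as a solution of
(\ref{eq:SDP}). A different link between local algorithms and semidefinite programs was
studied in \cite{FM17}. Our local test comes from the minimax theorem, and we have no bound on
its radius.

\item[Spectral bounds.] Kahale \cite{Kah95} proved that a set of relative size $\kappa$ in a
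$D$-regular Ramanujan graph has average degree at most
$(1+\sqrt{D-1})(1+O(\log D/\log(1/\kappa)))$. In our notation this is
$\theta\le1+O(1/\alpha)$. His test vector, which is constant on distance layers, suggested the
graph of Section \ref{sec:Layers}. Kunisky and Yu \cite{KY24} showed, under a conjecture on
random lifts and for infinitely many $D$, that the limit $\kappa\to0$ of this bound is the
best efficient certificate. These two works are the closest to ours. The staircase is what
replaces the term $O(1/\alpha)$ in our problem. The idea of hiding a structure in a noisy
equitable partition whose quotient is Ramanujan is taken from \cite{BBK21,KY24}. Here the
partition must also be produced from $G$ by monotone changes.

\item[Semidefinite relaxations.] For the Gaussian version of the problem, the sufficient
condition of Hajek, Wu and Xu \cite{HWX16} for the standard relaxation requires $\lambda>4$.
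This is the value of (\ref{eq:Stair}) at $J=1$, when only edges are counted. Certificates made
of non-backtracking polynomials are used in the local statistics hierarchy \cite{BMR21,BBK21},
which prescribes the walk counts of the planted model. A monotone adversary destroys those
counts. Program (\ref{eq:SDP}) retains only the inequalities that follow from a minimum
degree, an idea that also underlies the counting arguments of \cite{BCC10}.
\end{description}

We have not treated $\alpha\le1$, nor the windows $\kappa\asymp b^{-J/2}$ in which the jumps
take place.

\appendix

\section{Proof of Theorem \ref{thm:SDP}}
\label{app:SDP}

We start with a standard pruning estimate, which will be used twice.

\begin{lemma}\label{lem:Prune}
Fix $p$. Consider a random graph with independent edges, whose vertices are divided into at
most $N$ blocks, with at most $b^p/N$ expected edges between any two blocks. With high
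probability, the following holds for every collection of at most $b^{-2p-1}N$ blocks. If we
delete them, and then repeatedly delete any block joined to the deleted ones by at least four
edges, the number of deleted blocks at most doubles.
\end{lemma}
\begin{proof}
Otherwise, at the moment of doubling, some $s\le2b^{-2p-1}N$ blocks are joined by at least
$2s$ edges. The probability of this is at most
$\sum_s\binom Ns(s^2b^p/2N)^{2s}/(2s)!\le\sum_s(2b^{2p}s/N)^s=o_N(1)$.
\end{proof}

Let $\Delta=b+b^{2/3}$, and let $R$ be the set of non-members of degree at most $\Delta$ in
$G$. Call a non-member \emph{typical} if, in $G$, its degree is within $b^{2/3}$ of $b$, at
most $b^{1/4}$ of its neighbors are in $S$, and all the others are in $R$. The atypical
non-members form a negligible set.

Let $A$ be the adjacency matrix of $G[R]$, and let $A_j$ count the non-backtracking walks of
length $j$ in $G[R]$. Put $\zeta=\sqrt b+1$ and $\rho=(\zeta+\Delta/\zeta)/\sqrt b=2+o(1)$.
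With $\Pi$ from Lemma \ref{lem:Poly}, define
\begin{align}
M=\Pi(A/\sqrt b)-\omega I\,,\qquad\omega=\max_{|t|\le\rho}\Pi(t)=o(1)\,.
\end{align}
These matrices are indexed by $R$ and extended by zeros to $[N]$. Write
$\<M,X\>=N^{-1}\sum_{u,v}M_{uv}X_{uv}$. For a symmetric $X$ with entries in $[0,1]$, let
$w_j=b^{-j/2}\<A_j,X\>$. In particular $w_0=N^{-1}\sum_{u\in R}X_{uu}$.

If ${\sf D}$ is the degree matrix of $G[R]$, then $A_1A=A_2+{\sf D}$, and
$A_jA=A_{j+1}+A_{j-1}({\sf D}-I)$ for $j\ge2$. Consider a row whose index has no atypical
vertex within distance $J$ in $G[R]$. By induction on $j\le J$, in that row
$|U_j(A/\sqrt b)-b^{-j/2}A_j|\le o(1)\sum_{l\le j}b^{-l/2}A_l$ entrywise. The other rows form
a negligible set and have $\ell_1$ norm at most $b^C$. Hence, uniformly in $X$,
\begin{align}
\<M,X\>=\sum_{j=1}^Jc_j(w_j-\theta_Jw_{j-1})+o(1)\sum_{j=0}^Jw_j+\negl\,.\label{eq:Expand}
\end{align}

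\begin{lemma}\label{lem:Growth}
Let $\lambda>\lambda_J$, and let $X$ be symmetric with entries in $[0,1]$. Suppose that, for
all typical $u$ and all $v\in R$,
\begin{align}
\sum_lA_{ul}\min(X_{lv},X_{uv})\ge(d_--2b^{1/4})X_{uv}-\beta_u\,,\label{eq:Growth}
\end{align}
where the numbers $\beta_u\ge0$ have negligible average. Then $w_0\le C\<M,X\>+\negl$.
\end{lemma}
\begin{proof}
Take a non-backtracking walk of length $j-1$ from $v$ to a typical $u$. Omit from
(\ref{eq:Growth}) the vertex that precedes $u$, if there is one. We find that the sum of
$X_{lv}$ over the one-step extensions of the walk is at least
$(d_--2b^{1/4}-1)X_{uv}-\beta_u$. At most $\Delta^{j-1}$ walks end at any given $u$, so
summing over walks gives
\[
w_j\ge(\theta-o(1))\,w_{j-1}-\negl\,,\qquad1\le j\le J\,.
\]
Since $\theta>\theta_J$, we get $w_j-\theta_Jw_{j-1}\ge c(w_j+w_{j-1})-\negl$. Now apply
(\ref{eq:Expand}) and $c_j>0$.
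\end{proof}

\begin{lemma}\label{lem:Spectral}
With high probability, every $X\succeq0$ with non-negative entries satisfies
$\<M,X\>\le Cb^{J/2}N^{-2}\sum_{u,v}X_{uv}$.
\end{lemma}
\begin{proof}
Resample the pairs inside $S$ with probability $b/N$. This gives an Erd\H os--R\'enyi graph
$G_0$ with the same edges at non-members. We use two known facts. First, for fixed $b>1$, with
high probability the non-backtracking matrix of $G_0$ has one eigenvalue $b+o_N(1)$, and all
its other eigenvalues have modulus at most $\sqrt b+o_N(1)$ \cite{BLM18}. Second, by the
Ihara--Bass formula \cite{Bas92}, its eigenvalues other than $\pm1$ are, with multiplicity,
the zeros other than $\pm1$ of $\det H(z)$. Here
$H(z)=(z^2-1)I-zA_{G_0}+{\sf D}_{G_0}$.

The matrix $H(z)$ is positive definite for large real $|z|$, and its nullity at $z$ is at most
the order of vanishing of its determinant. By continuity of eigenvalues, $H(-\zeta)\succ0$,
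and $H(\zeta)$ has at most one non-positive eigenvalue. For $y$ supported on $R$ we have
$y^{\sT}H(z)y\le(z^2+\Delta)\|y\|^2-z\,y^{\sT}Ay$. Thus all eigenvalues of $A/\sqrt b$ except
the largest lie in $[-\rho,\rho]$, and $M$ has at most one positive eigenvalue.

For $X=\bone\bone^{\sT}$ we have $w_j=(1+o(1))b^{j/2}$, so (\ref{eq:Expand}) gives
$\bone^{\sT}M\bone\ge cb^{J/2}N$. Therefore $M$ is negative semidefinite on
$\{y:\bone^{\sT}My=0\}$, which means that
\[
M\preceq\frac{(M\bone)(M\bone)^{\sT}}{\bone^{\sT}M\bone}\,.
\]
As $\|M\bone\|_\infty\le Cb^{J/2}$, the entries on the right are at most $Cb^{J/2}/N$.
\end{proof}

We can now prove the theorem. The members of degree less than $d_-+3$ in $G[S]$ form a
negligible set. Apply Lemma \ref{lem:Prune} to $G[S]$, with single vertices as blocks and this
set as the initial collection. What remains is a set of minimum degree at least $d_-$ that
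misses a negligible part of $S$. The outer product of its indicator is feasible for
(\ref{eq:SDP}), whatever $G'$ is. So a maximizer has ${\rm Tr}(X)\ge|S|-\negl\cdot N$.

The $G'$-neighbors of a typical vertex are $G$-neighbors, and all but $b^{1/4}$ of them lie in
$R$. Hence every feasible $X$ satisfies (\ref{eq:Growth}) with $\beta_u=0$. By Lemmas
\ref{lem:Growth} and \ref{lem:Spectral}, $\sum_{u\notin S}X_{uu}\le Cb^{J/2}\kappa^2N$.
Together with the bound on the trace, this gives $\sum_u|X_{uu}-x_u|\le Cb^{J/2}\kappa^2N$,
and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:Local}}
\label{app:Local}

\subsection{Proof of Lemma \ref{lem:Carve}}

\noindent{\bf The trees.} Let $L_j$ be the set of vertices at distance $j$ from $S$. With high
probability $|L_j|=O(\kappa b^j)N$ for $j\le k$. For $j<k$ and $v\in L_j$, call a vertex of
$L_{j+1}$ a child of $v$ if $v$ is its only neighbor in $L_j$. Given $L_0,\dots,L_j$, the
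number of children of $v$ is binomial with mean $b(1-O(\kappa b^k))=b(1-o(\eta))$. The
vertices with fewer than $D$ children are therefore negligible, and each descends from at most
one member.

It follows that all but a negligible set of members are roots of disjoint trees of depth $k$,
in which the root has $D-n_0$ children and the other internal vertices have $D-1$. Fix such
trees, and let $W_1$ be their set of leaves. Then $|W_1|=(1+o(\eta))\kappa_kN$ and
$r=(1-o(\eta))D$, so $r|W_1|/m=(1-\eta+o(\eta))N$. There are $(1-o(\eta))N$ vertices at
distance more than $k$ from $S$. Among them choose a set $W_2$ of size
$\lceil(1+b^{-3})r|W_1|/m\rceil$. So far we have exposed only pairs that meet
$L_0\cup\dots\cup L_{k-1}$. The edges inside $W=W_1\cup W_2$ are thus still independent, with
probability $b/N$. Note that $b|W_i|/N\ge m/2$ for $i=1,2$.

\medskip
\noindent{\bf Pruning.} Call $v\in W$ bad if it has more than $2b$ neighbors in $W$, or fewer
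than $(1-\eta/2)b|W_i|/N$ neighbors in some $W_i$. Since $\eta^2m\ge b^c$, the bad vertices
are negligible. Take as blocks the leaf sets of the trees and the single vertices of $W_2$.
Apply Lemma \ref{lem:Prune}, starting from the blocks that contain a bad vertex. Only a
negligible set is deleted. Let $V_0,\dots,V_k$ be the levels of the surviving trees.

The number of survivors in $W_2$ exceeds $r|V_k|/m$, by at most $2b^{-3}N$. Since degrees are
at most $2b$, we can greedily select $N/(5b^2)$ of them, no two with a common surviving
neighbor. Remove enough of these to leave a set $V_{k+1}$ of size $\lceil r|V_k|/m\rceil$.
Every survivor has lost at most four neighbors. Hence, for $V',V''\in\{V_k,V_{k+1}\}$,
possibly equal,
\begin{align}
\mbox{each vertex of $V'$ has at least $(1-\eta)b|V''|/N$ neighbors in $V''$.}\label{eq:MinDeg}
\end{align}

\noindent{\bf Discrepancy.} Let $e(Y,Z)$ count the adjacent ordered pairs in $Y\times Z$, and
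let $\Lambda=b|V'||V''|/N$. We claim that with high probability, for all $Y\subseteq V'$ and
$Z\subseteq V''$ of relative sizes $y$ and $z$,
\begin{align}
e(Y,Z)\le\Lambda\,\big(yz+\eta\max(y,z)\big)\,.\label{eq:Disc}
\end{align}
It suffices to prove this for $W_i,W_j$ in place of $V',V''$, with $\eta/2$ in place of
$\eta$. Let $s=\max(y,z)$ and $n=|W_i|+|W_j|$, so that $\Lambda\ge mn/4$. The variable
$e(Y,Z)$ is a sum of independent terms in $[0,2]$, with mean at most $\Lambda yz$. By the
Chernoff bound, the inequality fails with probability at most
\[
\exp\Big\{-\frac{\eta s\Lambda}{8}\log\Big(1+\frac\eta{2s}\Big)\Big\}
\le(e/s)^{-\eta^2s\Lambda/32}\le(e/s)^{-4sn}\,.
\]
There are at most $(e/s)^{sn}$ pairs of sets of given sizes, and $s\ge1/n$. The union bound is
therefore at most $n^2(en)^{-3}=o_N(1)$.

\medskip
\noindent{\bf Exact degrees.} Let $\phi\le1-4\eta$. We claim that the adjacent pairs in
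$V'\times V''$ can be given weights in $[0,1]$, with total $\phi\Lambda/|V'|$ at each vertex
of $V'$ and total $\phi\Lambda/|V''|$ at each vertex of $V''$. By the max-flow min-cut
theorem, we need $e(Y,V''\setminus Z)\ge\phi\Lambda(y-z)$ whenever $y>z$. This condition is
unchanged if we exchange $V'$ with $V''$ and replace $(Y,Z)$ by
$(V''\setminus Z,V'\setminus Y)$. So we may assume $y+z\le1$. By (\ref{eq:MinDeg}) and
(\ref{eq:Disc}),
\[
\Lambda^{-1}e(Y,V''\setminus Z)-(1-4\eta)(y-z)\ge2\eta y+z(1-y-4\eta)\,.
\]
This is non-negative if $y\le1-4\eta$. Otherwise $z\le4\eta$, and it is at least
$2\eta(1-4\eta)-16\eta^2>0$.

The required densities $r/|V_{k+1}|$, $(D-m)/|V_{k+1}|$ and $n_k/|V_k|$ are all at most
$(1-8\eta)b/N$, so the claim applies to each. Between $V_k$ and $V_{k+1}$, integrality of
flows gives a subgraph with degree $r$ on $V_k$ and degree at most $m$ on $V_{k+1}$. Fewer
than $m$ vertices fall short.

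Inside $V_k$ or $V_{k+1}$, symmetrize the weights and pass to an extreme point of the polytope
of weights with the prescribed integer degrees. Each component formed by its fractional edges
has no leaf and no more edges than vertices, and is not an even cycle. It is therefore an odd
cycle with weights $1/2$. Rounding alternately spoils one vertex per cycle. Since $G$ has a
tight number of cycles of each fixed length, it has only $o_N(N)$ disjoint cycles. Let $F$ be
the union of these three subgraphs and the surviving trees. \qed

\subsection{Proof of Theorem \ref{thm:Local}.$(a)$}

\noindent{\bf The adversary.} Fix $\gamma>0$ with $\lambda/(1-\gamma)<\lambda_J$. Let $G^+$
follow the model with parameters $a/(1-\gamma)$, $b/(1-\gamma)$, $\kappa$. Then $G$ can be
generated from $G^+$ by deleting each edge with probability $\gamma$. The adversary samples
$G^+$ from its conditional law given $(G,S)$. Looking only at $(G^+,S)$, it builds the
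monotone modification $\Gamma$ of $G^+$ described below. It outputs the edges of
$\Gamma\cap G$, and each edge of $\Gamma\setminus G^+$ independently with probability
$1-\gamma$. The result $G'$ is a monotone modification of $G$. Given $(\Gamma,S)$, it is
obtained from $\Gamma$ by deleting each edge independently with probability $\gamma$.

From now on $a,b,d,\lambda$ denote the parameters of $G^+$. Thus $\kappa\asymp b^{-\alpha}$
and $\lambda<\lambda_J$. Take $Q$ from Lemma \ref{lem:Jacobi} and $F\subseteq G^+$ from Lemma
\ref{lem:Carve}. Call the edges of $G^+[S]$ \emph{old}. A member is \emph{defective} if it is
outside $V_0$ or has more than $n_0$ old edges. Give every other member enough half-edges to
bring its degree inside $S$ to $n_0$. Match these half-edges uniformly to form \emph{new}
edges, discarding loops, repetitions and a possible unmatched half-edge. Let $\Gamma$ consist
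of $F$ and the old and new edges.

\medskip
\noindent{\bf The local limit.} Give class $0$ to all members and class $j$ to the vertices of
$V_j$. Explore $\Gamma$ to a fixed depth from a uniform vertex of some class. The \emph{type}
of a non-root vertex is $(i,j)$, where $j$ is its class and $i$ is the class of its parent. We
split the type $(0,0)$ into two types, old and new, according to the edge to the parent.

All but $o_N(N)$ balls in $F$ are trees with the degrees prescribed by $Q$. The old graph is
an Erd\H os--R\'enyi graph independent of $F$, and the new graph is a configuration model.
Hence, up to an error $o_N(1)$ in total variation, the exploration is the following multi-type
branching process. Given its type, a vertex is defective with negligible probability. A
non-defective vertex of type $(i,j)$ has $n\equiv D-1$ children, of which $Q_{jl}-\ind(l=i)$
have class $l$. If $j=0$, its number of old children is a Poisson$(\kappa a)$ variable $\xi$,
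conditioned on $\xi\le n_0$ for type $(1,0)$, conditioned on $\xi\le n_0-1$ for the old type,
and reweighted by $(n_0-\xi)_+$ for the new type.

Let $P(\tau,\tau')$ be the probability that a uniform child of a non-defective vertex of type
$\tau$ has type $\tau'$. This matrix has bounded size, and its non-zero entries are at least
$1/D$. It is irreducible, since every type communicates with $(k+1,k+1)$. Its stationary law
$\pi$ therefore has $\min_\tau\pi_\tau\ge b^{-C}$.

\medskip
\noindent{\bf The spectrum of $P$.} The functions that agree on the old and new types form an
invariant subspace of codimension one. On the quotient, $nP$ acts as multiplication by the
difference between the mean numbers of old children of these two types. Both means are
$d+O(\sqrt d)$ by the Cauchy--Schwarz inequality, so this eigenvalue is $o(\sqrt b)$.

On the subspace we have $(nPg)(i,j)=f(j)-g(j,i)$, where $f(j)=\sum_lQ_{jl}\,g(j,l)$. Suppose
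that $nPg=zg$ with $g\ne0$ and $z\ne\pm1$. Then $(z^2-1)g(i,j)=zf(j)-f(i)$, so $f\ne0$.
Multiplying by $Q_{ij}$ and summing over $j$ gives $zQf=(z^2+n)f$. Thus $z^2-qz+n=0$ for an
eigenvalue $q$ of $Q$. By Lemma \ref{lem:Jacobi}, either $z\in\{n,1\}$ or $|z|=\sqrt n$.

The eigenvalue $n$ of $nP$ is simple. So $B\equiv\sqrt nP$, restricted to the invariant space
$\pi^\perp$, has spectral radius at most one. Its entries are at most $\sqrt b$, and Schur
triangularization yields
\begin{align}
\big\|B^t|_{\pi^\perp}\big\|\le(t+1)^C\,b^C\qquad\mbox{for all $t\ge0$.}\label{eq:Powers}
\end{align}

\noindent{\bf Stability.} Let $\delta$ be a negative power of $b$, to be chosen below, and let
$\eps\le\delta/2$. Flag all seeds and all defective vertices. Flag further vertices at random,
so that a vertex of any type is flagged with probability exactly $\delta$. Define an
observation $Y_t$ at each non-root vertex. The observation $Y_0$ is empty, and $Y_{t+1}$ is:
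\begin{itemize}
\item the symbol `deleted', if the edge to the parent is missing from $G'$;
\item otherwise, the type of the vertex, if it is flagged;
\item otherwise, the list of the observations $Y_t$ at its $n$ children, in random order.
\end{itemize}
The subtree of a flagged vertex can be resampled from its type. So, for a root that is neither
defective nor a seed, the seeded ball of radius $t$ can be simulated from the observations
$Y_t$ at its $D$ children, without knowing the class of the root.

Let $\mu_\tau$ be the law of $Y_t$ given the type $\tau$, and
$\bar\mu=\sum_\tau\pi_\tau\mu_\tau$. Let $u(\tau)={\rm d}\mu_\tau/{\rm d}\bar\mu-1$. Under
$\bar\mu$, the vector $u$ has mean zero and lies in $\pi^\perp$, and $\|u\|_\infty\le b^C$.
Put $\Sigma_t=\E_{\bar\mu}\{uu^{\sT}\}$ and $s_t=\|\Sigma_t\|$, so that $s_0=0$.

Assume $ns_t\le1$. With respect to $\bar\mu^{\otimes n}$, the list of the children's
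observations has density
\[
Z_\tau=\E\Big\{\prod_{i=1}^n\big(1+u_i(\tau_i)\big)\,\Big|\,\tau\Big\}
=1+\sum_{i=1}^n(Pu_i)(\tau)+Z_\tau^{\ge2}\,,
\]
where the expectation is over the children's types. The terms indexed by different subsets of
$[n]$ are orthogonal in $L^2(\bar\mu^{\otimes n})$. By Jensen's inequality, a subset of size
$l$ contributes squared norm at most $s_t^l$. Hence
$\|Z_\tau^{\ge2}\|_2^2\le\sum_{l\ge2}\binom nls_t^l\le(ns_t)^2$.

Let $Z=\sum_\tau\pi_\tau Z_\tau$. Its linear term vanishes because $Pu_i\in\pi^\perp$, so
$\|Z-1\|_2\le ns_t$. The vector associated with the list is $u'(\tau)=(Z_\tau-Z)/Z$, with
$u'=0$ where $Z=0$. It satisfies $\|u'\|_\infty\le b^C$ and $\|Zu'(\tau)\|_2\le3\sqrt{ns_t}$.
With expectations under $\bar\mu^{\otimes n}$, the Cauchy--Schwarz inequality gives
\[
\E\{Zu'u'^{\sT}\}=\E\{(Zu')(Zu')^{\sT}\}+\E\{(1-Z)(Zu')u'^{\sT}\}
=B\Sigma_tB^{\sT}+O(b^Cs_t^{3/2})\,.
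\]
A deleted edge contributes zero to $\Sigma_{t+1}$, and a flag contributes $O(b^C\delta)$.
Therefore
\begin{align}
\Sigma_{t+1}=(1-\gamma)(1-\delta)B\Sigma_tB^{\sT}+E_t\,,\qquad
\|E_t\|\le b^C(s_t^{3/2}+\delta)\,.
\end{align}
The matrix $E_t$ is symmetric and annihilates $\pi$, because the other two terms do. We
iterate, and use (\ref{eq:Powers}) and $\sum_t(1-\gamma)^t(t+1)^{2C}<\infty$. For some
constant $C_1\ge1$ this gives $s_{t+1}\le b^{C_1}(\max_{t'\le t}s_{t'}^{3/2}+\delta)$, as long
as $ns_{t'}\le1$ for all $t'\le t$. Choose $\delta=b^{-4C_1}$. By induction,
$s_t\le2b^{-3C_1}$ for all $t$.

Now consider a root of any class that is neither defective nor a seed. The law of its $D$
observations is a mixture of products of the $\mu_\tau$. Its $\chi^2$ divergence from
$\bar\mu^{\otimes D}$ is thus at most $(1+s_t)^D-1=o(1)$, uniformly in $t$. By Lemma
\ref{lem:Carve}, a uniform member and a uniform non-member are both such roots with
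probability $1-o(1)$. The laws of their seeded balls are therefore at total variation distance
$o(1)$, uniformly in $t$. This distance bounds $\limsup_N\Psucc^{(N)}(T)$. \qed

\subsection{Proof of Theorem \ref{thm:Local}.$(b)$}

We return to the original parameters and use the notation of Appendix \ref{app:SDP}.

\medskip
\noindent{\bf Reduction to one limiting adversary.} Call a vertex a \emph{hub} if its degree
in $G'$ exceeds $\Delta$. Let $\hG$ be $G'$ with all edges at hubs removed. In $\hG$, mark the
hubs, and mark every other vertex $u$ with its number $h_u$ of hub neighbors in $G'$. A ball
in $\hG$ is determined by a slightly larger ball in $G'$. Call a member \emph{weak} if its
degree in $G[S]$ is less than $d_-$. Weak members are negligible.

The graph $\hG\cup G[R]$ has degrees at most $\Delta$. Record on it which edges belong to
$\hG$ and to $G$, the marks of $\hG$, the labels $x_u$, and which vertices are in $R$, typical
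or weak. Choose $N$ at random, run an adversary, and root this graph at a uniform vertex $o$.
Let $\cK$ be the set of all local weak limits of the resulting laws, as $N\to\infty$ in
probability. This set is convex and compact. Under every $\nu\in\cK$, the edges of $G$ form a
forest, and the mass transport principle holds \cite{AL07}: $\E\sum_vg(o,v)=\E\sum_vg(v,o)$
for every non-negative function $g$ of the doubly rooted marked graph.

It suffices to find, for each $\nu\in\cK$, a function $f$ with values in $[0,1]$ such that
\begin{align}
\E_\nu|f-x_o|\le Cb^{J/2}\kappa^2\,.\label{eq:Goal}
\end{align}
Here $f$ may depend on the whole seeded $\hG$-component of $o$ and on extra randomness. To see
that this is enough, note that the error is affine in $f$, because $x_o\in\{0,1\}$. So the
extra randomness can be averaged out, and by martingale convergence $f$ can be taken local.
For local $f$ the error is affine and continuous in $\nu$. Since $\cK$ is compact and convex,
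the minimax theorem \cite{Sio58} exchanges $\inf_f$ and $\max_\nu$. Thus a single local $f$
satisfies (\ref{eq:Goal}) for all $\nu\in\cK$, with a larger $C$. The test $\ind(f>1/2)$ at
most doubles the error. It satisfies (\ref{eq:LocalError}), because every sequence of
adversaries has a subsequential limit in $\cK$.

\medskip
\noindent{\bf The posterior.} Fix $\nu\in\cK$. Give the vertices independent uniform names in
$[0,1]$, so that no symmetries remain. Couple the sets of seeds of all densities $s\le\eps$
increasingly. Let $\cF_s$ be generated by the rooted $\hG$-component of $o$, with its marks,
its names and its seeds of density $s$. This information can be simulated from the seeds of
density $\eps$.

The function $\psi(s)=\E\,{\rm Var}(x_o|\cF_s)$ is non-increasing, so it has a finite
derivative at some $s\in(0,\eps)$. Fix a radius $\ell$, and let $v$ be a non-seed within
distance $\ell$ of $o$ in $\hG$. When $s$ increases by $h$, the probability that $v$ is the
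only new seed in this ball is at least $h-O_{\ell,b}(h^2)$. Revealing $x_v$ lowers the
conditional variance of $x_o$ by at least ${\rm Cov}(x_o,x_v|\cF_s)^2$ on average. Letting
$h\to0$ and then $\ell\to\infty$, we get
\begin{align}
\E\sum_v{\rm Cov}(x_o,x_v|\cF_s)^2\le-\psi'(s)<\infty\,,\label{eq:Pinning}
\end{align}
where the sum is over the $\hG$-component of $o$. We write $\cF=\cF_s$.

Let $\hx_u=x_u$ if the $\hG$-component of $u$ is infinite, and $\hx_u=0$ otherwise. Define
$p_o=\E\{\hx_o|\cF\}$ and $K_{ov}={\rm Cov}(\hx_o,\hx_v|\cF)$ for $v$ in the component of $o$.
Define $p_u$ and $K_{uv}$ by moving the root to $u$, and set $K_{uv}=0$ across different
components. The mass transport principle shows that
\[
p_u=\E\{\hx_u|\cF\}\,,\qquad K_{uv}={\rm Cov}(\hx_u,\hx_v|\cF)
\]
for all $u,v$ in the component of $o$. For instance, if $g$ is a function of the observed
doubly rooted component, then
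$\E\sum_ug(o,u)\hx_u=\E\sum_ug(u,o)\hx_o=\E\sum_ug(u,o)p_o=\E\sum_ug(o,u)p_u$. Products of
labels are treated in the same way. Consequently $K$ is positive semidefinite, and
\begin{align}
X\equiv pp^{\sT}+K
\end{align}
is symmetric, has entries in $[0,1]$, and has diagonal $X_{uu}=p_u$.

On the limit graph we set $\<M,X\>=\E\sum_vM_{ov}X_{ov}$. Equation (\ref{eq:Expand}) and Lemma
\ref{lem:Growth} remain valid there, since their proofs use only local counting and the
exchange of the two ends of a walk, which is the mass transport principle. We now check the
hypothesis of that lemma, and then bound the two parts of $\<M,X\>$.

\medskip
\noindent{\bf The growth condition.} Edges of $G[S]$ are never deleted. So, for $u$ in an
infinite component,
\[
\sum_{l:\,(u,l)\in E(\hG)}\hx_l\,\hx_u\ge(d_--h_u)\,\hx_u-d_-\,\ind(u\mbox{ is weak})\,.
\]
If $v$ is in the component of $u$, multiply by $\hx_v$ and take conditional expectations.
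Otherwise, take conditional expectations and multiply by $p_v$. In both cases
\[
\sum_{l:\,(u,l)\in E(\hG)}\min(X_{lv},X_{uv})\ge(d_--h_u)X_{uv}-\beta_u\,,
\]
where $\beta_o=d_-\prob(o\mbox{ is weak}\,|\,\cF)$ has negligible mean. If $u$ is in a finite
component, then $X_{uv}=0$ and the inequality is trivial. A typical $u$ has $h_u\le b^{1/4}$,
and has at most $b^{1/4}$ neighbors outside $R$. So (\ref{eq:Growth}) holds.

\medskip
\noindent{\bf The covariance part.} The limit of $G[R]$ is a forest with degrees at most
$\Delta$. Hence $\|A\|\le2\sqrt\Delta\le\rho\sqrt b$. Fix $\gamma>0$. Since
$\omega-\Pi\ge0$ on $[-\rho,\rho]$, the Weierstrass theorem gives a polynomial $q$ such that
$-M=q(A)^2+E$ on $\ell^2(R)$, with $\|E\|\le\gamma$. By mass transport,
$\<q(A)^2,K\>=\E\,(q(A)Kq(A))_{oo}\ge0$. Also
$|\<E,K\>|\le\gamma\,(\E\sum_vK_{ov}^2)^{1/2}$. By (\ref{eq:Pinning}), letting $\gamma\to0$
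gives
\begin{align}
\<M,K\>\le0\,.\label{eq:CovPart}
\end{align}

\noindent{\bf The mean part.} Let $\Omega=I-L/(2\Delta)$, where $L$ is the Laplacian of $\hG$.
This is a symmetric stochastic matrix with $0\preceq\Omega\preceq I$. On an infinite component
it fixes no non-zero vector of $\ell^2$, so $\sum_v(\Omega^{2n})_{ov}^2\to0$ as $n\to\infty$.
On finite components $K$ vanishes. By mass transport, Cauchy--Schwarz and (\ref{eq:Pinning}),
\begin{align}
\E\big\{(\Omega^n(p-\hx))_o^2\big\}=\E\,(\Omega^nK\Omega^n)_{oo}
=\<\Omega^{2n},K\>\longrightarrow0\,.\label{eq:Ergodic}
\end{align}

Fix $\gamma>0$, and a local $\cF$-measurable function $\varphi$ with values in $[0,1]$ and
$\E|\varphi_o-p_o|\le\gamma$. Evaluate $\varphi$ on the finite graphs that converge to $\nu$,
and write $\bar\varphi$, $\bar x$ for averages over their vertices. There $\bar\varphi-\bar x$
is also the average of $\Omega^n(\varphi-x)$. Since $\hx\le x$, for every $n$,
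\[
\limsup\E(\bar\varphi-\bar x)_+\le\E_\nu\big\{\big((\Omega^n(\varphi-x))_o\big)_+\big\}
\le\gamma+\E_\nu\big|(\Omega^n(p-\hx))_o\big|\,.
\]
Using (\ref{eq:Ergodic}) and $\bar x\to\kappa$, we get
$\limsup\E\{\bar\varphi^2\}\le\kappa^2+2\gamma$. Apply Lemma \ref{lem:Spectral} to
$\varphi\varphi^{\sT}$ on the finite graphs, pass to the limit, and let $\gamma\to0$. This
gives
\begin{align}
\<M,pp^{\sT}\>\le Cb^{J/2}\kappa^2\,.\label{eq:MeanPart}
\end{align}

\noindent{\bf Conclusion.} Lemma \ref{lem:Growth}, (\ref{eq:CovPart}) and
(\ref{eq:MeanPart}) imply $\E\{p_o\ind(o\in R)\}\le Cb^{J/2}\kappa^2$. Non-members outside
$R$ are negligible, so
\[
\E|p_o-\hx_o|=2\,\E\{p_o(1-x_o)\}\le Cb^{J/2}\kappa^2\,.
\]
Set $f=p_o$ if the component of $o$ is infinite, $f=1$ if $o$ is a hub, and
$f=\ind(h_o\ge d/2)$ otherwise. It remains to bound the error in the last two cases.

A non-member that is a hub, or has $h_o\ge d/2$, is atypical. Next consider the non-hub
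members in finite components. The edges of $G$ between them form a forest of finite trees,
whose mean degree is at most $2$ by mass transport. If such a member is not weak and has
$h_o<d/2$, its degree in this forest is at least $d/4$. These errors therefore have total
probability at most $8\kappa/d+\negl$. This is $O(b^{J/2}\kappa^2)$, because
$\alpha-J/2<1/2$. We have proved (\ref{eq:Goal}), and with it the theorem. \qed

\end{document}
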